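# EXPECTED NUMBER OF ITERATIONS OF A BARRIER ALGORITHM FOR SIGN-INVARIANT LINEAR PROGRAMS: A POLYLOGARITHMIC BOUND AT FIXED ACCURACY

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Todd's random linear program $\min\{e^Tx : Ax=Ae,\ x\ge0\}$ with $n$ variables, assuming only that the distribution of $A$ is unchanged when columns change sign. We show that a randomized barrier algorithm reduces the duality gap by a factor $\varepsilon$, and returns a strictly feasible pair, in $O(\varepsilon^{-2}\ln n\,\ln(n/\varepsilon))$ iterations, in expectation and with high probability. Each iteration solves one linear system with a fixed matrix. The bound holds for any number of constraints, for independent symmetric stable entries, and for an arbitrary fixed matrix with random column signs. For exact solutions we prove an expected bound of $O(\sqrt n\ln n)$ iterations of a standard interior-point algorithm when the entries are independent with symmetric unimodal densities.

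*Mathematics subject classification:* 90C05, 90C51, 68Q25.

*Key words:* Linear programming, Barrier algorithms, Sign-invariant models, Weighted centers, Expected number of iterations.

## 1. Introduction

Standard primal-dual interior-point algorithms for linear programming (LP) are guaranteed to halve the duality gap in $O(\sqrt n)$ iterations. Todd and Ye [17] showed that a broad class of long-step algorithms can need $\Omega(n^{1/3})$ iterations to gain a constant factor. Observed iteration counts grow only like $\ln n$, and probabilistic analysis was undertaken to explain this difference.

Much of that work uses the models of Todd [16]. With Gaussian matrices, Ye [19] gave a high probability bound of $O(\sqrt n\ln n)$, and Anstreicher et al. [2] gave an expected bound of $O(n\ln n)$ for an infeasible algorithm. Huang [8] gave an expected bound of $O(n^{1.5})$ for Cauchy matrices. These papers, like the smoothed analysis in [5], use randomness to control a condition measure and keep the worst-case estimate for the progress of an iteration. Mizuno, Todd and Ye [14] predicted faster progress, but their argument assumes that the relevant subspace is freshly random at each iteration. For a first-order method, Xiong [18] obtained high probability bounds that are polynomial in the dimensions. Huang asked whether his result extends to all symmetric stable laws, and whether the factor $\sqrt n$ can be reduced on average.

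For the simplex method, average bounds are known that require only a symmetry of signs [1, 15]. The same is true of the total curvature of the central path [4]. We impose a symmetry of this kind on Todd's model: changing the signs of columns of $A$ must not change its distribution. The entries may be dependent, sparse or heavy-tailed, and the matrix may be arbitrarily ill-conditioned.

Under this assumption alone, we show that the gap can be reduced by a factor $\varepsilon$ in
$$O\big(\varepsilon^{-2}\ln n\,\ln(n/\varepsilon)\big)$$
expected iterations (Theorem 5.1). The output satisfies every constraint exactly and lies in a wide neighborhood of the central path. Thus, at fixed accuracy, $n$ random signs replace $\sqrt n$ by $\ln^2 n$ for every matrix. We know of no earlier bound below a power of $n$ in this generality.

The reason is geometric. For suitable random weights of mean $O(\varepsilon)$, all coordinates of the weighted center are $O(\varepsilon^{-1}\ln n)$ with high probability (Corollary 4.3). To prove this we show that the distribution of a nonlinear fixed point depends only on the one-point distributions of its nonlinearities. This lets us exchange the LP for an odd system, to which concentration of measure applies.

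Our algorithm keeps the Newton matrix of the starting point, so the bound is not a statement about the usual path-following methods. It is also polynomial in $1/\varepsilon$, and we do not obtain a polylogarithmic bound for exact solutions. For those, a separate argument gives $O(\sqrt n\ln n)$ expected iterations for every symmetric stable law (Theorem 6.2), which answers Huang's first question.

Section 2 describes the model and proves the exchange principle. Section 3 gives the algorithm and its stopping criterion. Section 4 bounds the weighted center, and Section 5 counts the iterations. Section 6 treats exact solutions, and Section 7 discusses the dependence on $\varepsilon$.

## 2. The Probabilistic Model

Let $A$ be a random $m\times n$ matrix, $n\ge2$, and let $e$ be the vector of ones. As in [8], the primal and dual problems are

$$\text{(LP)}\qquad \min\ e^Tx\quad\text{subject to}\quad Ax=Ae,\ \ x\ge0,$$

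$$\text{(LD)}\qquad \min\ e^Ts\quad\text{subject to}\quad s=e-A^T\lambda,\ \ s\ge0.$$

Any LP with a known point on its central path can be scaled to this form. If $(x,s)$ satisfies the equality constraints, then $x-e$ is orthogonal to $s-e$, so
$$e^T(x+s)=x^Ts+n. \tag{1}$$
The pair $(e,e)$ is feasible and has gap $n$. We call a feasible pair an *$\varepsilon$-solution* if $x^Ts\le\varepsilon n$.

We call $A$ *sign-invariant* if $A\Sigma$ has the distribution of $A$ for every diagonal matrix $\Sigma$ with diagonal entries $\pm1$. Matrices with independent symmetric entries are examples. So is any fixed matrix whose columns are multiplied by independent uniform signs. The right-hand side $Ae$ changes with the signs, so, unlike in [1, 15], the problem is always solvable.

Let $P$ be the orthogonal projector onto the null space of $A$, and put $Q=I-P$ and $R=P-Q$. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, so $\|R\|=1$. The solutions of the equality constraints are the pairs
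$$(e+Py,\ e+Qy),\qquad y\in\mathbb R^n.$$
Such a pair has sum $2e+y$ and difference $Ry$.

Next we introduce random weights. Fix $0<\mu\le1/10$. Let $r_1,\dots,r_n$ be independent of each other and of $A$, with
$$r_j=\sqrt\mu\ \text{ with probability }1-\mu,\qquad r_j\text{ uniform on }[\sqrt\mu,1]\ \text{ with probability }\mu. \tag{2}$$
The *weighted center* is the feasible pair with $x_js_j=r_j^2$ for all $j$. It exists and is unique because a strictly feasible pair exists [12]. Its expected gap is at most $2\mu n$.

Define
$$k(z,r)=\sqrt{z^2+4r^2}-2.$$
Two numbers with difference $z$ are positive and have product $r^2$ exactly when their sum is $2+k(z,r)$. The weighted center therefore corresponds to the case $\delta=0$ of the system
$$(1+\delta)\,y_j=k\big((Ry)_j,r_j\big),\qquad j=1,\dots,n. \tag{3}$$
For $\delta>0$, (3) is the fixed-point equation of a contraction. We denote its unique solution by $y^\delta$.

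The first two lemmas concern general systems
$$y_j=f_j\big((Ry)_j\big),\qquad j=1,\dots,n, \tag{4}$$
where $R$ is a fixed matrix with $\|R\|\le1$ and each $f_j:\mathbb R\to\mathbb R$ is $\rho$-Lipschitz for some $\rho<1$. Such a system has a unique solution.

**Lemma 2.1.** *Fix $i$. For each real $t$ there is a unique vector $y(t)$ that has $i$th component $t$ and satisfies the equations (4) with $j\ne i$. The function $\Psi(t)=(Ry(t))_i$ is 1-Lipschitz. The solution of (4) is $y(t^*)$, where $t^*$ is the zero of the strictly increasing function $t-f_i(\Psi(t))$.*

*Proof.* With $y_i=t$ fixed, the other equations define a contraction in the remaining variables. This gives $y(t)$. Write $z=Ry$, and let $\Delta$ denote the change between two values of $t$. Then
$$\sum_j(\Delta z_j)^2\le\sum_j(\Delta y_j)^2\le(\Delta t)^2+\sum_{j\ne i}(\Delta z_j)^2 .$$
Hence $|\Delta z_i|\le|\Delta t|$. It follows that $f_i\circ\Psi$ is $\rho$-Lipschitz, which gives the last assertion. $\square$

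The random functions below depend continuously on finitely many random parameters, so the solutions are measurable.

**Lemma 2.2.** *Let $(f_1,\dots,f_n)$ and $(g_1,\dots,g_n)$ each consist of independent random $\rho$-Lipschitz functions. Suppose that, for every $j$ and every real $z$, the random variables $f_j(z)$ and $g_j(z)$ have the same distribution. Then the solutions of (4) for the two families have the same distribution in $\mathbb R^n$.*

*Proof.* Take the two families independent and replace one function at a time. When $f_i$ is to be replaced, condition on the other $n-1$ functions currently in the system. This fixes $y(\cdot)$ and $\Psi$. By Lemma 2.1, for every $t$,
$$\Pr(t^*\le t)=\Pr\big(f_i(\Psi(t))\le t\big).$$
The right side involves $f_i$ at one fixed point only, so it is the same for $g_i$. The conditional distribution of $t^*$, and hence that of $y(t^*)$, is unchanged. $\square$

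The replacement scheme is Lindeberg's, and the displayed identity resembles the switch relation of isotonic estimation [7].

In our application $f_j$ will be a multiple of the even function $\pm k(\cdot,r_j)$. The next lemma supplies a substitute that is odd jointly in its argument and its parameter. Put $J=[-(1-\sqrt\mu),\,1-\sqrt\mu]$.

**Lemma 2.3.** *There is a function $Y:\mathbb R\times J\to\mathbb R$ such that*
$$|Y(z,a)|=|k(z,1-|a|)|,\qquad Y(-z,-a)=-Y(z,a),$$
*and*
$$\big(Y(z,a)-Y(z',a')\big)^2\le(z-z')^2+4(a-a')^2. \tag{5}$$

*Proof.* Let $h(z,a)=k(z,1-|a|)$, and set
$$Y=\operatorname{sgn}(z)\max(h,0)+\operatorname{sgn}(a)\max(-h,0).$$
We have $h\le0$ when $z=0$, and $h\ge0$ when $a=0$. Therefore $Y$ is continuous and $|Y|=|h|$. It is odd because $h$ is even.

Give the plane the norm $(z^2+4a^2)^{1/2}$. By the triangle inequality $h$ is 1-Lipschitz, and so is $|Y|$. This proves (5) unless $Y$ has opposite signs at the two points. In that case $Y$ vanishes somewhere on the segment between them, and we add the estimates for the two parts of the segment. $\square$

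## 3. A Barrier Algorithm and Its Stopping Criterion

The algorithm iterates (3). It is a damped Peaceman–Rachford splitting [11] applied to the weighted barrier problem. Splitting methods were combined with a logarithmic barrier by Lin et al. [10], and the function $k$ is familiar from the smoothing method of Chen and Harker [3]. What is specific to our algorithm is the choice of the weights and of the damping.

**Algorithm B.** The input is $A$ and $\varepsilon\in(0,1]$.

1. Put $\mu=\varepsilon/10$ and $K=24\mu^{-1}\ln(8n^2)$. Draw $r$ from (2), repeating the draw until $\sum_jr_j^2\le4\mu n$.
2. Put $\delta=\mu/K$, $T=\lceil2\delta^{-1}\ln(2\sqrt n/\delta)\rceil$ and $y=0$. Perform the following iteration $T+1$ times.
   - (a) Compute $\tilde x=e+Py$ and $\tilde s=e+Qy$.
   - (b) Compute the positive vectors $x,s$ with $x-s=\tilde x-\tilde s$ and $x_js_j=r_j^2$ for all $j$.
   - (c) If $\|x-\tilde x\|_\infty\le\mu$, stop and return
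   $$x'=\frac{\tilde x+\mu e}{1+\mu},\qquad s'=\frac{\tilde s+\mu e}{1+\mu}.$$
   Otherwise replace $y$ by $(x+s-2e)/(1+\delta)$.
3. Double $K$ and go to Step 2.

We call one execution of Step 2 a *round*. The pair $(Py,Qy)$ solves the primal-dual Newton system at $(e,e)$ with right-hand side $y$. An iteration thus costs one linear solve and $n$ square roots, and one factorization serves the whole run.

**Lemma 3.1.** *If Algorithm B stops, its output is a strictly feasible $\varepsilon$-solution, and*
$$x'_js'_j\ge\frac{(x')^Ts'}{8n}\qquad\text{for all }j. \tag{6}$$

*Proof.* Let $d=x-\tilde x=s-\tilde s$, so that $\|d\|_\infty\le\mu$. The output is a convex combination of $(\tilde x,\tilde s)$ and $(e,e)$, so it satisfies the equality constraints. Also $x'\ge x/(1+\mu)>0$ and $s'\ge s/(1+\mu)>0$. In particular
$$x'_js'_j\ge\mu/(1+\mu)^2. \tag{7}$$

Let $g=\tilde x^T\tilde s$. By (1), $e^T(x+s)\le g+n+2\mu n$. Hence
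$$g=x^Ts-d^T(x+s)+\|d\|^2\le4\mu n+\mu(g+n+2\mu n)+\mu^2n .$$
Since $\mu\le1/10$, this gives $g\le6\mu n$. Using (1) again,
$$(x')^Ts'\le\frac{g+\mu(g+n)+\mu^2n}{(1+\mu)^2}=\frac{g+\mu n}{1+\mu}\le\frac{7\mu n}{1+\mu}\le\varepsilon n .$$
Together with (7) and $7(1+\mu)<8$, this proves (6). $\square$

**Lemma 3.2.** *If $\|y^\delta\|_\infty\le K$ for the parameters $K,\delta$ of a round, then the algorithm stops no later than that round.*

*Proof.* Let $H(y)$ have components $k((Ry)_j,r_j)$. This map is 1-Lipschitz, and the update is $y\leftarrow H(y)/(1+\delta)$. Since $\ln(1+\delta)\ge\delta/2$, after $T$ updates
$$\|y-y^\delta\|\le(1+\delta)^{-T}\sqrt n\,K\le\delta K/2=\mu/2 .$$
The vector tested in (c) is $d(y)=(H(y)-y)/2$. This map is also 1-Lipschitz, and $d(y^\delta)=\delta y^\delta/2$. Thus $\|d(y)\|_\infty\le\delta K/2+\mu/2=\mu$. $\square$

It remains to bound the coordinates of $y^\delta$.

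## 4. The Size of the Weighted Center

We use the following standard consequence of tensorization and Herbst's argument [9, Chapter 5]. Write $\operatorname{Ent}(G)=E(G\ln G)-EG\,\ln EG$. Suppose that a probability measure $\nu$ on a compact interval satisfies
$$\operatorname{Ent}_\nu(g^2)\le C\,E_\nu\big((g')^2\big)\qquad\text{for all smooth }g. \tag{8}$$
Then, under any finite product of copies of $\nu$, every $\Lambda$-Lipschitz function $F$ satisfies
$$\Pr(F\ge EF+t)\le\exp\big(-t^2/(C\Lambda^2)\big),\qquad t>0. \tag{9}$$
Atoms of $\nu$ cause no difficulty, since a Lipschitz function can be extended to the whole space and mollified without increasing its constant.

Let $\nu$ be the distribution of $\pm(1-r_1)$, with an independent uniform sign. It is symmetric, and it is at least $\mu$ times the uniform distribution on $J$. This last property is the purpose of the rare large weights in (2).

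**Lemma 4.1.** *The measure $\nu$ satisfies (8) with $C=12/\mu$.*

*Proof.* Let $M=\max_J|g|$, which we may assume positive, and let $u=|g|/M$. Since $b\ln(b/c)-b+c\ge0$ for $b,c>0$,
$$\operatorname{Ent}_\nu(g^2)\le E_\nu\big(g^2\ln(g^2/M^2)-g^2+M^2\big)=M^2E_\nu\big(2u^2\ln u-u^2+1\big).$$
From $\ln u\le u-1$ we get
$$2u^2\ln u-u^2+1\le(1-u)^2(1+2u)\le3(1-u)^2 .$$
Moreover $M-|g|\le\int_J|g'|$ on $J$, and $J$ has length at most 2. By the Cauchy–Schwarz inequality,
$$\operatorname{Ent}_\nu(g^2)\le3\Big(\int_J|g'|\Big)^2\le\frac{12}{|J|}\int_J(g')^2\le\frac{12}{\mu}E_\nu\big((g')^2\big).\qquad\square$$

**Theorem 4.2.** *Let $A$ be sign-invariant and let $r$ have distribution (2). For every $\delta>0$, $K\ge2$ and index $i$,*
$$\Pr\big(|y_i^\delta|\ge K\big)\le4e^{-\mu K/24}.$$

*Proof.* We may write $A=\bar A\Sigma$, where $\Sigma=\operatorname{diag}(\sigma)$ and the $\sigma_j$ are independent uniform signs, independent of $\bar A$ and $r$. Condition on $\bar A$, and let $\bar R$ be its reflection matrix. Then $R=\Sigma\bar R\Sigma$. Since $k$ is even in its first argument, $y=\Sigma y^\delta$ solves (4) with matrix $\bar R$ and the independent random functions
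$$f_j(z)=\sigma_jk(z,r_j)/(1+\delta).$$
We have $|y_i|=|y_i^\delta|$. Write $z=\bar Ry$.

*Step 1: comparison with a linear $i$th equation.* Let $\kappa=K/(K+1)$. For $\theta=\pm1$, let $t_\theta$ be the $i$th component of the solution when $f_i$ is replaced by the function $z\mapsto\theta\kappa z$ and the other $f_j$ are kept. We claim that
$$|y_i|\ge K\quad\Longrightarrow\quad|t_1|\ge K\ \text{ or }\ |t_{-1}|\ge K. \tag{10}$$

Suppose $|y_i|\ge K$, and put $k_i=k(z_i,r_i)$. Then $|k_i|=(1+\delta)|y_i|>2$. Since $k>-2$ everywhere, $k_i>2$. As $r_i\le1$,
$$z_i^2=(k_i+2)^2-4r_i^2\ge(k_i+1)^2,$$
and so $|z_i|\ge|y_i|+1$.

Let $\alpha$ and $\beta$ be the signs of $y_i$ and $z_i$. With $\Psi$ as in Lemma 2.1, put $\Phi(t)=\beta\Psi(\alpha t)$. Then $\Phi(|y_i|)=|z_i|\ge|y_i|+1$. The function $\Phi(t)-t$ is nonincreasing, so $\Phi(K)\ge K+1$. By Lemma 2.1, $\alpha t_{\alpha\beta}$ is the zero of the increasing function $t-\kappa\Phi(t)$. This function is nonpositive at $K$. Hence $\alpha t_{\alpha\beta}\ge K$, which proves (10).

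*Step 2: exchange of the other equations.* Fix $\theta$. For $j\ne i$, let $a_j$ have distribution $\nu$ and let $\tau_j$ be a uniform sign, all independent. Define
$$g_j(z)=\tau_jY(z,a_j)/(1+\delta).$$
By (5), $g_j$ is $(1+\delta)^{-1}$-Lipschitz. For each fixed real $z$, both $f_j(z)$ and $g_j(z)$ are symmetric random variables. Their absolute values have the same distribution, because $1-|a_j|$ is distributed as $r_j$. Therefore $f_j(z)$ and $g_j(z)$ have the same distribution.

By Lemma 2.2, $t_\theta$ is distributed as the component $F_\tau(a)=\hat y_i$ of the solution of
$$\hat z=\bar R\hat y,\qquad\hat y_i=\theta\kappa\hat z_i,\qquad\hat y_j=\frac{\tau_jY(\hat z_j,a_j)}{1+\delta}\quad(j\ne i). \tag{11}$$

*Step 3: concentration.* Condition on $\tau$. If $\hat y$ solves (11) for $a$, then $-\hat y$ solves it for $-a$. Thus $F_\tau$ is odd.

Let $\Delta$ denote the change between two values of $a$. By $\|\bar R\|\le1$ and (5),
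$$\kappa^{-2}(\Delta\hat y_i)^2+\sum_{j\ne i}(\Delta\hat z_j)^2=\|\Delta\hat z\|^2\le\|\Delta\hat y\|^2\le(\Delta\hat y_i)^2+\sum_{j\ne i}(\Delta\hat z_j)^2+4\|\Delta a\|^2 .$$
The sums cancel, and $\kappa^{-2}-1\ge2/K$. Hence $F_\tau$ is $\sqrt{2K}$-Lipschitz on $J^{n-1}$. Its mean is zero because it is odd and $\nu$ is symmetric. Lemma 4.1 and (9) give
$$\Pr(|F_\tau|\ge K)\le2\exp\Big(-\frac{K^2}{(12/\mu)\,2K}\Big)=2e^{-\mu K/24}.$$
This bounds $\Pr(|t_\theta|\ge K)$ for each $\theta$. The theorem follows from (10) after averaging over $\bar A$. $\square$

The estimate does not depend on $\delta$, so it passes to the weighted center itself.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, the weighted center $(x,s)$ satisfies*
$$\Pr\big(\|x+s\|_\infty>2+K\big)\le4n\,e^{-\mu K/24},\qquad K\ge2 .$$

*Proof.* Let $y^0=x+s-2e$, the unique solution of (3) with $\delta=0$. Subtracting the equations for $y^\delta$ and $y^0$ gives
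$$(1+\delta)\|y^\delta-y^0\|\le\|y^\delta-y^0\|+\delta\|y^0\|.$$
So $y^\delta$ stays bounded as $\delta\to0$. Every limit point solves (3) with $\delta=0$, and therefore $y^\delta\to y^0$. Apply Fatou's lemma to Theorem 4.2 and sum over $i$. $\square$

## 5. The Expected Number of Iterations

We can now prove the main result, together with its high probability form.

**Theorem 5.1.** *Let $A$ be any sign-invariant random $m\times n$ matrix, $n\ge2$, and let $0<\varepsilon\le1$. With probability one, Algorithm B returns a strictly feasible $\varepsilon$-solution satisfying (6). Its expected number of iterations is*
$$O\big(\varepsilon^{-2}\ln n\,\ln(n/\varepsilon)\big).$$
*The same bound holds with probability at least $1-1/n$. The implied constants are absolute.*

*Proof.* The properties of the output are given by Lemma 3.1. Since $Er_j^2\le2\mu$, Markov's inequality shows that a draw in Step 1 is accepted with probability at least $1/2$. Conditioning on acceptance therefore at most doubles the probability of any event.

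Number the rounds $\ell=0,1,\dots$. Round $\ell$ uses $K=2^\ell\cdot24\mu^{-1}\ln(8n^2)$. By Lemma 3.2 and Theorem 4.2, the probability that the algorithm goes beyond this round is at most
$$8n\,(8n^2)^{-2^\ell}\le n^{-1}8^{-\ell}. \tag{12}$$
In particular it stops with probability one.

Let $N_0$ be the number of iterations allowed in round 0. In that round $\delta^{-1}=2400\,\varepsilon^{-2}\ln(8n^2)$, so $N_0=O(\varepsilon^{-2}\ln n\,\ln(n/\varepsilon))$. The case $\ell=0$ of (12) gives the high probability statement.

Round $\ell$ has at most $2^\ell(\ell+1)N_0$ iterations. The expected total is therefore at most
$$N_0\Big(1+\sum_{\ell\ge1}2^\ell(\ell+1)\,8^{1-\ell}\Big)=O(N_0).\qquad\square$$

For fixed $\varepsilon$ the bound is $O(\ln^2n)$. It remains polylogarithmic when $1/\varepsilon$ is polylogarithmic in $n$, and it is $o(\sqrt n)$ when $\varepsilon\ge n^{-c}$ with $c<1/4$.

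## 6. Exact Solutions for Stable Distributions

In this section the entries of $A$ are independent, and each has a density that is a nonincreasing function of the absolute value. This includes the stable laws with characteristic function $e^{-c|t|^\alpha}$, $0<\alpha\le2$, since they are scale mixtures of centered Gaussians.

By (1), the set of optimal pairs is compact. Let $\xi$ be the minimum of $x_j+s_j$ over all optimal pairs and all $j$. Then $\xi\le1$.

**Lemma 6.1.** *For $0<\eta\le1/2$ we have $\Pr(\xi\le\eta)\le2mn\eta$.*

*Proof.* Fix $j$ and write column $j$ as $t\bar a$, with $t>0$ and $\|\bar a\|=1$. Condition on $\bar a$ and the other columns. Call $t$ *bad* if some optimal pair has $x_j+s_j\le\eta$.

To an optimal pair associate the vectors $u,v$ given by
$$u_j=t(x_j-1),\quad v_j=(s_j-1)/t,\qquad u_l=x_l-1,\quad v_l=s_l-1\quad(l\ne j).$$
They lie in two orthogonal subspaces that do not depend on $t$. For optimal pairs at $t$ and $t'$, complementarity gives $(u_l-u'_l)(v_l-v'_l)\le0$ when $l\ne j$. Hence $(u_j-u'_j)(v_j-v'_j)\ge0$.

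If $t$ and $t'$ are both bad and $(1-\eta)t'>t$, then the corresponding pairs satisfy
$$u'_j\le-(1-\eta)t'<-t\le u_j,\qquad v'_j\ge-1/t'>-(1-\eta)/t\ge v_j .$$
This is a contradiction. So the bad values of $\ln t$ lie in an interval of length $-\ln(1-\eta)\le2\eta$.

In polar coordinates, the conditional density $p(\omega)$ of $\omega=\ln t$ is $e^{m\omega}$ times a nonincreasing function. Thus $p(\omega-b)\ge e^{-mb}p(\omega)$ for $b>0$. Integrating over $b$ gives $p(\omega)\le m$. So $t$ is bad with probability at most $2m\eta$. Sum over $j$. $\square$

Consider a feasible primal-dual algorithm started at $(e,e)$ that, for some constant $c>0$, keeps $x_js_j\ge c\,x^Ts/n$ and multiplies the gap by at most $1-c/\sqrt n$ in each iteration. The predictor-corrector algorithm of [14] is an example.

We add a termination test of the type used in [13, 8]. At each iterate let $B=\{j:x_j>s_j\}$. Solve the equality constraints together with $s_j=0$ for $j\in B$ and $x_j=0$ for $j\notin B$. Stop if this gives a nonnegative pair.

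**Theorem 6.2.** *If the entries of $A$ are independent with symmetric unimodal densities and $m\le n$, such an algorithm finds an exact optimal pair in $O(\sqrt n\ln n)$ expected iterations.*

*Proof.* By Lemma 6.1, $\xi>0$ almost surely and $E\ln(1/\xi)\le\ln(2mn)+1$. Let $(x^*,s^*)$ be optimal, and let $(x,s)$ be an iterate with gap $g$. Orthogonality gives $g=(x^*)^Ts+x^Ts^*$.

If $x_j^*>0$, then $x_j^*\ge\xi$. Hence $s_j\le g/\xi$, and so $x_j\ge c\xi/n$. The symmetric statement holds if $s_j^*>0$. Therefore $B$ is the support of $x^*$ once $g<c\xi^2/n$.

The linear system of the test then has $(x^*,s^*)$ as its only solution in $(x,s)$. Otherwise we could follow a line of solutions to the boundary of the compact optimal set, and reach an optimal pair with $x_j+s_j=0$ for some $j$. So the algorithm stops after $O(\sqrt n\,\ln(n/\xi))$ iterations. Take expectations. $\square$

## 7. Further Remarks

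Some randomness in $A$ is necessary for Corollary 4.3. If the null space of $A$ is spanned by $(-1,\dots,-1,(n-1)/2)$, then every $\frac18$-solution has $x_n\ge(n-1)/4$. With random signs, the order $1/\varepsilon$ for the size of a solution is unavoidable.

**Proposition 7.1.** *For all large $N$ there is a sign-invariant matrix with $n=N+1$ columns such that, for $\varepsilon=1/(4\sqrt N)$, with probability at least $0.01$ every $\varepsilon$-solution has $\|x\|_\infty\ge1/(8\varepsilon)$.*

*Proof.* Let the null space of $\bar A$ be spanned by $(1,\dots,1,\sqrt N)$, and let $A=\bar A\Sigma$ with independent uniform signs. Put $S=\sigma_1+\dots+\sigma_N$. By the central limit theorem, the event $\{\sigma_n=1,\ S\le-2\sqrt N\}$ has probability above $0.01$ for large $N$.

On this event the feasible points are $x=e+u\,\Sigma(1,\dots,1,\sqrt N)^T$ with $-1/\sqrt N\le u\le1$. The objective is $n+(S+\sqrt N)u$, whose slope is at most $-\sqrt N$. Since $\varepsilon n\le\sqrt N/2$, an $\varepsilon$-solution has $u\ge1/2$. Hence $x_n\ge\sqrt N/2$. $\square$

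At high accuracy the sign-invariant model contains worst-case problems. Consider
$$v^*=\max\{c^Tu:\ Cu=0,\ \|u\|_\infty\le1\},\qquad u\in\mathbb R^q, \tag{13}$$
where $C$ is arbitrary and $c$ is scaled so that $v^*\le1$. This is a form of $\ell_\infty$ regression.

**Proposition 7.2.** *Let $0<\gamma<1$ and $p=\lceil\log_2(16q)\rceil$. There are a sign-invariant matrix with $n=O(p^2q^2/\gamma^2)$ columns and an accuracy $\varepsilon$ with $1/\varepsilon=O(pq/\gamma^2)$ such that, with probability at least $1/2$, every $\varepsilon$-solution yields a feasible point of (13) with value at least $v^*-\gamma$.*

*Proof.* Put $N=\lceil12pq/\gamma\rceil^2$, $n=pq+N$ and $\varepsilon=pq/n$. Let the null space of $\bar A$ consist of the vectors that list each $u_j$ $p$ times and $c^Tu$ $N$ times, where $Cu=0$. Let $A=\bar A\Sigma$ with independent uniform signs. Let $S_j$ and $S_0$ be the sums of the signs attached to the copies of $u_j$ and of $c^Tu$.

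With probability at least $7/8$, both signs occur among the copies of every $u_j$. Each value of $S_0$ has probability at most $1/\sqrt N$, so
$$\Pr(|S_0|<\sqrt N/4)\le1/4+1/\sqrt N\le3/8.$$
Suppose that both signs occur for every $u_j$ and that $|S_0|\ge\sqrt N/4$.

Then (LP) has the feasible set of (13), and its objective is $n+\sum_jS_ju_j+S_0c^Tu$. The middle term is at most $pq$ in absolute value, and $\varepsilon n=pq$. An $\varepsilon$-solution therefore has $S_0c^Tu\le3pq-|S_0|v^*$. So $-\operatorname{sgn}(S_0)u$ is feasible for (13), with value at least $v^*-12pq/\sqrt N\ge v^*-\gamma$. $\square$

A weighted least-squares problem over the null space constructed here is one over the null space of $C$, with an added term of rank one. Hence an iteration bound $\varepsilon^{-\vartheta}n^{o(1)}$ for all sign-invariant matrices would solve every instance of (13) to fixed accuracy with $q^{\vartheta+o(1)}$ linear solves. The best general bound known to us is of order $q^{1/3}$, up to logarithms [6]. Replacing the exponent 2 in Theorem 5.1 by any number below $1/3$, and in particular obtaining a logarithmic dependence on $1/\varepsilon$, would improve that worst-case bound.

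Theorem 5.1 also holds for the monotone complementarity problem with $s=e+M(x-e)$, provided $\Sigma M\Sigma$ is distributed as $M$ for every $\Sigma$. Take $P=(I+M)^{-1}$ and $Q=I-P$. Monotonicity gives $\|R\|\le1$ and the inequality "$\le$" in (1). Apart from the sign symmetry, these are the only properties that the proof uses.

Two questions are not settled here. Lemma 4.1 needs the random weights, and we do not know whether Corollary 4.3 holds on the ordinary central path. Also, Proposition 7.2 uses highly dependent entries. It does not exclude a polylogarithmic bound for exact solutions with independent stable entries and arbitrary $m$.
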